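# Short Proofs for Combinations of LMS Filters with Coefficients Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feeding the output of a combination of adaptive filters back to its components couples their recursions. Chamon and Lopes analyzed this topology for LMS filters by computing the variances and covariance of the components and then recombining them. We show that at steady-state a single energy identity for the global filter is enough. It yields their tracking formula and their optimal supervising parameter under the same assumptions. Their theorem also asserts that the supervisor settles at this optimum, a step they justify as an approximation. Read as an exact statement, this clause is false, and we give a counterexample. For independent regressors, the same identity locates the supervisor and shows exactly when the clause holds. We also give a short derivation of their entire transient model.

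## I. Introduction

Adaptive filters (AFs) with a fixed step size must trade speed for accuracy [2]. One remedy is to run two AFs and let a supervisor mix them [3]. In the *coefficients feedback* topology of [4], the mixture is periodically copied back into both filters. The mean-square behavior of this scheme for LMS components was studied by Chamon and Lopes [1], who obtained a steady-state and tracking result [1, Thm. 1] and a transient model [1, Thm. 2].

The steady-state proof in [1] expands the global error into three component moments, derives coupled relations for them, and sums these relations. A second argument solves separately for the fixed point of the supervisor and for the best mixture. The transient proof extends [5]. It linearizes four coefficient functions and squares their sum against a table of Gaussian moments. We know of no other proofs of these results.

Our tools are standard. That feedback turns the combination into a variable step size (VSS) filter was observed in [1, Sec. III-A], although the proof there does not start from this fact. Energy identities come from [2], [6], and weighted versions were applied to VSS filters in [7]. Treating the supervisor as a one-tap AF is also a known device (see, e.g., [8]).

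With feedback at every iteration, the supervisor is driven by the inner product of consecutive LMS directions, as in the step size rule of Mathews and Xie [9]. For a fixed target, the stationary mean of this product was studied by Pflug [10] (see also [11]). The tendency of one-step rules to choose small step sizes on ill-conditioned problems is called *short-horizon bias* in [12].

This paper uses these ideas for

- deriving the steady-state error and its minimizer without computing any component statistics;
- determining when the supervisor reaches that minimizer, and showing that the assumptions of [1] do not guarantee it;
- obtaining the transient model from one covariance recursion and one scalar linear recursion.

As in [1], the results are conditional on the usual idealizations of adaptive filter analysis. We state each one and use it as a rule for evaluating moments. We do not estimate the error these rules introduce.

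**Notation**: Vectors and matrices are bold, $\|\mathbf x\|_{\boldsymbol\Sigma}^2=\mathbf x^T\boldsymbol\Sigma\mathbf x$, and $\Pi(x)$ is the point of the interval $\mathcal I$, defined below, that is closest to $x$.

## II. Combinations with Coefficients Feedback

### A. The component filters and the topology

Given regressors $\mathbf u_i\in\mathbb R^M$ and a desired signal $d(i)$, two LMS filters with step sizes $\mu_1\ne\mu_2$ are updated and mixed according to

$$
\begin{aligned}
\mathbf w_{n,i}&=\mathbf w_{n,a}+\mu_n\mathbf u_i\,[d(i)-\mathbf u_i^T\mathbf w_{n,a}],\qquad n=1,2,\\
\mathbf w_i&=\eta(i)\mathbf w_{1,i}+[1-\eta(i)]\mathbf w_{2,i}.
\end{aligned}\tag{1}
$$

Here $\mathbf w_{n,a}=\mathbf w_{i-1}$ when $i$ is a multiple of the *cycle period* $L$, and $\mathbf w_{n,a}=\mathbf w_{n,i-1}$ otherwise.

### B. The supervisor

Let $y_n(i)=\mathbf u_i^T\mathbf w_{n,i-1}$, $s(i)=y_1(i)-y_2(i)$, and $e(i)=d(i)-\mathbf u_i^T\mathbf w_{i-1}$. For a step size $\mu_a>0$ and an activation function $f$ with $f'>0$, the supervisor is

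$$
a(i)=a(i-1)+\mu_a\,e(i)s(i)\,f'[a(i-1)],\qquad \eta(i)=f[a(i)].\tag{2}
$$

The state $a(i)$ is saturated to $[a^-,a^+]$, so that $\eta(i)\in\mathcal I=[f(a^-),f(a^+)]$.

### C. Feedback at every iteration

Write $\mathbf p_i=\mathbf u_ie(i)$ and $\mu(\eta)=\eta\mu_1+(1-\eta)\mu_2$. For $L=1$ we have $\mathbf w_{n,i}=\mathbf w_{i-1}+\mu_n\mathbf p_i$. Hence, with $\hat\mu(i)=\mu(\eta(i))$,

$$
\mathbf w_i=\mathbf w_{i-1}+\hat\mu(i)\mathbf p_i,\qquad s(i+1)=(\mu_1-\mu_2)\,\mathbf u_{i+1}^T\mathbf p_i.\tag{3}
$$

## III. Steady-State and Tracking Performance

The data follow the system identification model

$$
d(i)=\mathbf u_i^T\mathbf w_i^o+v(i),\qquad \mathbf w_i^o=\mathbf w_{i-1}^o+\mathbf q_i.\tag{4}
$$

The noise $v(i)$ is zero-mean white Gaussian with variance $\sigma_v^2>0$. The $\mathbf q_i$ are zero-mean i.i.d. with covariance $\mathbf Q$. We let $\mathbf R_u=\mathbb E\,\mathbf u_i\mathbf u_i^T$ and $T=\operatorname{Tr}(\mathbf R_u)>0$. The initial conditions are independent of these three sequences. If $\mathbf Q=\mathbf 0$, we require $\mu(\eta)>0$ on $\mathcal I$, as is done in [1].

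The coefficient errors are $\tilde{\mathbf w}_i=\mathbf w_i^o-\mathbf w_i$ and $\tilde{\mathbf w}_{n,i}=\mathbf w_i^o-\mathbf w_{n,i}$. The *a priori* errors are $e_a(i)=\mathbf u_i^T(\mathbf w_i^o-\mathbf w_{i-1})$ and $e_{a,n}(i)=\mathbf u_i^T(\mathbf w_i^o-\mathbf w_{n,i-1})$. Thus $e(i)=e_a(i)+v(i)$, and the excess mean-square error (EMSE) is $\zeta(i)=\mathbb E\,e_a^2(i)$.

The assumptions below are those of [1], with the same numbering and in the form in which they are applied there.

**A.1** (*Noise independence*) The noise sequence is independent of the regressors.

**A.2** (*Random walk independence*) The sequence $\{\mathbf q_i\}$ is independent of the regressors and the noise.

**A.3** (*Small cycle period*) The steady-state is that of $L=1$.

**A.4** (*Supervisor separation*) As $i\to\infty$, functions of the supervisor state factor out of second moments of the component errors.

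**A.5** (*Data separation*) As $i\to\infty$, $\|\mathbf u_i\|^2$ is independent of $e_a(i)$.

**A.6** (*Small variance*) As $i\to\infty$, the variance of $\eta(i)$ is neglected.

Together, A.4 and A.6 allow $\eta(i)$ to be replaced by $\bar\eta=\lim\mathbb E\,\eta(i)$ in limiting second moments.

*Steady-state* has the meaning it has in [1]: the second moments of the errors and $\mathbb E\,\eta(i)$ converge, and $\bar\eta$ is a fixed point of the mean of (2). The mean increment in (2) is a positive multiple of

$$
h=\lim_{i\to\infty}\mathbb E\,e(i)s(i).
$$

At a fixed point, either $h=0$ or $h$ pushes $\bar\eta$ against an end of $\mathcal I$. Equivalently,

$$
(\eta-\bar\eta)\,h\le0\qquad\text{for all }\eta\in\mathcal I.\tag{5}
$$

One further assumption is used in the last part of the theorem and nowhere else in its proof.

**B** (*Independent regressors*) The $\mathbf u_i$ are independent over time, and A.5 also holds for $\|\mathbf u_i\|_{\mathbf R_u}^2$.

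For white regressors, the second half of B is A.5 itself.

**Theorem 1.** *Under A.1–A.6, the following hold at steady-state.*

*(i) The net step size $\bar\mu=\mu(\bar\eta)$ lies in $(0,2/T)$, and the global EMSE is $\zeta=Z(\bar\mu)$, where*

$$
Z(\mu)=\frac{\mu T\sigma_v^2+\mu^{-1}\operatorname{Tr}(\mathbf Q)}{2-\mu T},\qquad 0<\mu<2/T.\tag{6}
$$

*(ii) The function $Z(\mu(\eta))$ is minimized by*

$$
\eta^o=\frac{c-T[\operatorname{Tr}(\mathbf Q)+2\mu_2\sigma_v^2]}{2(\mu_1-\mu_2)T\sigma_v^2},\qquad
c=\sqrt{T^2\operatorname{Tr}(\mathbf Q)^2+4\sigma_v^2T\operatorname{Tr}(\mathbf Q)},\tag{7}
$$

*and its minimizer within $\mathcal I$ is $\Pi(\eta^o)$. (If $\mathbf Q=\mathbf 0$, set $Z(0)=0$.)*

*(iii) The value $\bar\eta$ minimizes over $\mathcal I$ the error of mixing the two component outputs,*

$$
J(\eta)=\lim_{i\to\infty}\mathbb E\,[d(i)-\eta y_1(i)-(1-\eta)y_2(i)]^2.
$$

*(iv) If B also holds, then $\bar\eta=\Pi(\eta^\star)$, with $\eta^\star$ given by (14). Moreover, $\eta^\star=\eta^o$ if and only if*

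$$
\frac{\operatorname{Tr}(\mathbf R_u\mathbf Q)}{\operatorname{Tr}(\mathbf R_u^2)}=\frac{\operatorname{Tr}(\mathbf Q)}{\operatorname{Tr}(\mathbf R_u)}.\tag{8}
$$

*In particular, $\bar\eta=\Pi(\eta^o)$ if $\mathbf R_u=\sigma_u^2\mathbf I$, if $\mathbf Q$ is a multiple of $\mathbf R_u$, or if $\mathbf Q=\mathbf 0$.*

The statement of [1, Thm. 1] is (i) and (ii) with $\bar\eta=\Pi(\eta^o)$. Its proof establishes (i), (ii), and the unsaturated case of (iii). It then adopts $\bar\eta=\Pi(\eta^o)$ as an approximation [1, Sec. IV-C]. Parts (i)–(iii) therefore recover that theorem, in the sense in which it is proved there, for all $\mathbf R_u$, $\mathbf Q$, and $f$.

We do not prove $\bar\eta=\Pi(\eta^o)$ from A.1–A.6 alone, because this implication is false (Section V). The function $J$ varies the mixture while the component outputs stay fixed, whereas $Z$ also accounts for the effect of the mixture on the components through feedback. Their minimizers can differ. Part (iv) replaces the approximation with an exact criterion.

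We prove (i) in Section III-A, (ii) in Section III-B, and the two statements on the supervisor in Section III-C. All expected values in these subsections are limits as $i\to\infty$.

### A. Global steady-state analysis

By A.3, we may combine (3) and (4) to get

$$
\tilde{\mathbf w}_i+\hat\mu(i)\mathbf p_i=\tilde{\mathbf w}_{i-1}+\mathbf q_i.\tag{9}
$$

Take $\mathbb E\|\cdot\|_{\boldsymbol\Sigma}^2$ of both sides, for a symmetric $\boldsymbol\Sigma$. The terms $\mathbb E\|\tilde{\mathbf w}_i\|_{\boldsymbol\Sigma}^2$ and $\mathbb E\|\tilde{\mathbf w}_{i-1}\|_{\boldsymbol\Sigma}^2$ cancel. The cross term on the right vanishes by A.2. Since $\mathbf p_i=(\tilde{\mathbf w}_{2,i}-\tilde{\mathbf w}_{1,i})/(\mu_1-\mu_2)$, A.4 and A.6 apply and turn $\hat\mu(i)$ into $\bar\mu$. What remains is the energy identity

$$
2\bar\mu\,\mathbb E\,\tilde{\mathbf w}_i^T\boldsymbol\Sigma\mathbf p_i+\bar\mu^2\,\mathbb E\|\mathbf p_i\|_{\boldsymbol\Sigma}^2=\operatorname{Tr}(\boldsymbol\Sigma\mathbf Q).\tag{10}
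$$

Choose $\boldsymbol\Sigma=\mathbf I$. Multiplying (9) by $\mathbf p_i^T$ gives $\tilde{\mathbf w}_i^T\mathbf p_i=e_a(i)e(i)-\hat\mu(i)\|\mathbf p_i\|^2$. By A.1, A.2, and A.5, we have $\mathbb E\,e_a(i)e(i)=\zeta$ and $\mathbb E\|\mathbf p_i\|^2=T(\zeta+\sigma_v^2)$. Thus (10) reads

$$
2\bar\mu\zeta=\bar\mu^2T(\zeta+\sigma_v^2)+\operatorname{Tr}(\mathbf Q).\tag{11}
$$

The right side is positive, so $\bar\mu>0$. Rearranged, (11) becomes $\bar\mu(2-\bar\mu T)\zeta=\bar\mu^2T\sigma_v^2+\operatorname{Tr}(\mathbf Q)>0$. This gives both $\bar\mu<2/T$ and (6).

### B. Optimal supervising parameter

The function

$$
\varphi(\mu)=\mu^2[Z(\mu)+\sigma_v^2]=\frac{\mu\,[2\sigma_v^2\mu+\operatorname{Tr}(\mathbf Q)]}{2-\mu T}
$$

increases strictly from $0$ to $\infty$ on $[0,2/T)$. Differentiating (6) gives

$$
Z'(\mu)=\frac{T\varphi(\mu)-\operatorname{Tr}(\mathbf Q)}{\mu^2(2-\mu T)}.
$$

Hence $Z$ grows strictly as $\mu$ moves away, in either direction, from the solution $\mu^o$ of

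$$
\varphi(\mu^o)=\operatorname{Tr}(\mathbf Q)/T.\tag{12}
$$

This equation is the quadratic $T\sigma_v^2\mu^2+T\operatorname{Tr}(\mathbf Q)\mu=\operatorname{Tr}(\mathbf Q)$, so $\mu^o=[c-T\operatorname{Tr}(\mathbf Q)]/(2T\sigma_v^2)$. Since $\mu(\eta)$ is affine, (ii) follows with $\eta^o=(\mu^o-\mu_2)/(\mu_1-\mu_2)$.

### C. Supervisor steady-state analysis

Changing the mixture from $\bar\eta$ to $\eta$ subtracts $(\eta-\bar\eta)s(i)$ from the output error. By (5),

$$
J(\eta)-J(\bar\eta)=-2(\eta-\bar\eta)h+(\eta-\bar\eta)^2\,\mathbb E\,s^2(i)\ge0\qquad\text{for }\eta\in\mathcal I,
$$

which is (iii).

Now assume B. In $e(i+1)=\mathbf u_{i+1}^T(\tilde{\mathbf w}_i+\mathbf q_{i+1})+v(i+1)$, the three variables indexed by $i+1$ are independent of each other and of $(\tilde{\mathbf w}_i,\mathbf p_i)$. So (3) gives

$$
h=(\mu_1-\mu_2)\,\mathbb E\,\tilde{\mathbf w}_i^T\mathbf R_u\mathbf p_i.
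$$

This expected value is the one in (10) for $\boldsymbol\Sigma=\mathbf R_u$. Since B also gives $\mathbb E\|\mathbf p_i\|_{\mathbf R_u}^2=\operatorname{Tr}(\mathbf R_u^2)(\zeta+\sigma_v^2)$, we obtain

$$
2\bar\mu h=(\mu_1-\mu_2)\left[\operatorname{Tr}(\mathbf R_u\mathbf Q)-\operatorname{Tr}(\mathbf R_u^2)\,\varphi(\bar\mu)\right].\tag{13}
$$

Define $\mu^\star\in[0,2/T)$ and $\eta^\star$ by

$$
\varphi(\mu^\star)=\operatorname{Tr}(\mathbf R_u\mathbf Q)/\operatorname{Tr}(\mathbf R_u^2),\qquad \mu(\eta^\star)=\mu^\star.\tag{14}
$$

Because $\varphi$ is strictly increasing, $h$ has the sign of $(\mu_1-\mu_2)(\mu^\star-\bar\mu)$, which is the sign of $\eta^\star-\bar\eta$. Then (5) says that $(\eta-\bar\eta)(\eta^\star-\bar\eta)\le0$ for all $\eta\in\mathcal I$, that is, $\bar\eta=\Pi(\eta^\star)$. Comparing (14) with (12) gives (8), and Theorem 1 is proved. ∎

## IV. Transient Performance

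We now allow any cycle period $L$ and take $\mathbf q_i=\mathbf 0$ and $f$ twice differentiable. Let $\bar a(i)$ and $\sigma_a^2(i)$ be the mean and variance of $a(i)$. The assumptions are again those applied in [1]. The last one is unnumbered there: it is made within the proof and marked by the sign $\approx$.

**A.7** (*Input signal*) The regressors are i.i.d., zero-mean Gaussian, and independent of the noise.

**A.8** (*Transient supervisor separation*) Functions of $a(i-1)$ factor out of moments of $e_{a,1}(i)$ and $e_{a,2}(i)$.

**A.9** (*Gaussian errors*) The pair $e_{a,1}(i),e_{a,2}(i)$ is zero-mean jointly Gaussian.

**A.10** (*Linearization*) Both equations in (2) are expanded to first order about the mean supervisor state, and saturation is ignored.

Define $\mathbf K_{mn,i}=\mathbb E\,\tilde{\mathbf w}_{m,i}\tilde{\mathbf w}_{n,i}^T$, $\mathbf K_i=\mathbb E\,\tilde{\mathbf w}_i\tilde{\mathbf w}_i^T$, and $\zeta_{mn}=\mathbb E\,e_{a,m}(i)e_{a,n}(i)$. Let $\zeta_n=\zeta_{nn}$ and $\Delta\zeta_n=\zeta_n-\zeta_{12}$. Write $\bar f,\bar f',\bar f''$ for $f$ and its derivatives at $\bar a(i-1)$, and set

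$$
D=\Delta\zeta_1+\Delta\zeta_2,\qquad C=\Delta\zeta_2-\bar fD,\qquad W=D(\zeta_2+\sigma_v^2)-(\Delta\zeta_2)^2.
$$

**Theorem 2** ([1, Thm. 2]). *Let $\mathbf w_{n,-1}=\mathbf 0$ and let $a(-1)$ be deterministic, so that $\mathbf K_{mn,-1}=\mathbf w^o(\mathbf w^o)^T$ and $\sigma_a^2(-1)=0$. Under A.7–A.10:*

*(i) $\mathbb E\,\eta(i-1)=\bar f$ and $\mathbb E\,\eta^2(i-1)=\bar f^2+(\bar f')^2\sigma_a^2(i-1)$.*

*(ii) $\zeta_{mn}=\operatorname{Tr}(\mathbf R_u\mathbf K_{mn,i-1})$ and $\zeta(i)=D\,\mathbb E\,\eta^2(i-1)-2\Delta\zeta_2\,\mathbb E\,\eta(i-1)+\zeta_2$.*

*(iii) Let $\mathbf P=\mathbf K_{i-1}$ if $i$ is a multiple of $L$, and $\mathbf P=\mathbf K_{mn,i-1}$ otherwise. Then*

$$
\begin{aligned}
\mathbf K_{mn,i}&=\mathbf P-\mu_m\mathbf R_u\mathbf P-\mu_n\mathbf P\mathbf R_u+\mu_m\mu_n\mathbf A,\\
\mathbf A&=[\sigma_v^2+\operatorname{Tr}(\mathbf R_u\mathbf P)]\mathbf R_u+\mathbf R_u(\mathbf P+\mathbf P^T)\mathbf R_u.
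\end{aligned}\tag{15}
$$

*(iv) The supervisor statistics obey*

$$
\bar a(i)=\bar a(i-1)+\mu_a\bar f'C,\qquad
\sigma_a^2(i)=[1+2\mu_aG_1+\mu_a^2G_2]\,\sigma_a^2(i-1)+\mu_a^2G_v,
$$

*where*

$$
G_1=\bar f''C-(\bar f')^2D,\qquad G_2=3G_1^2+(\bar f'')^2W,\qquad G_v=(\bar f')^2(2C^2+W).\tag{16}
$$

The Appendix expands these formulas into the longer ones printed in [1]. The global matrix used in (iii) is left implicit in [1]. If A.8 is also applied to the coefficient errors, it equals $\mathbf K_i=\sum_{m,n}\mathbb E[\eta_m(i)\eta_n(i)]\,\mathbf K_{mn,i}$, where $\eta_1=\eta$ and $\eta_2=1-\eta$.

The proof treats the filters first and the supervisor second. Its only outside ingredient is Isserlis' formula [13]: for zero-mean jointly Gaussian variables,

$$
\mathbb E[x_1x_2x_3x_4]=\mathbb E[x_1x_2]\,\mathbb E[x_3x_4]+\mathbb E[x_1x_3]\,\mathbb E[x_2x_4]+\mathbb E[x_1x_4]\,\mathbb E[x_2x_3].\tag{17}
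$$

### A. Global and component filters transient analysis

Step (i) lists the first two moments of the linearization $\eta(i-1)=\bar f+\bar f'\tilde a$, where $\tilde a=a(i-1)-\bar a(i-1)$.

Dropping the index $i$, we have $s=e_{a,2}-e_{a,1}$. Therefore

$$
e_a=e_{a,2}-\eta(i-1)\,s,\qquad \mathbb E\,s^2=D,\qquad \mathbb E\,s\,e_{a,2}=\Delta\zeta_2.\tag{18}
$$

Squaring the first relation and using A.8 gives $\zeta(i)$ in step (ii). The trace formula holds because $\mathbf u_i$ is independent of the $\tilde{\mathbf w}_{n,i-1}$.

For step (iii), write (1) as

$$
\tilde{\mathbf w}_{n,i}=(\mathbf I-\mu_n\mathbf u_i\mathbf u_i^T)(\mathbf w^o-\mathbf w_{n,a})-\mu_n\mathbf u_iv(i).
$$

Multiply the equation for $m$ by the transpose of the equation for $n$ and take expected values under A.7. The result is (15), since (17) gives $\mathbb E\,\mathbf u_i\mathbf u_i^T\mathbf P\mathbf u_i\mathbf u_i^T=\operatorname{Tr}(\mathbf R_u\mathbf P)\mathbf R_u+\mathbf R_u(\mathbf P+\mathbf P^T)\mathbf R_u$.

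### B. Supervisor transient analysis

Let $x=e_{a,2}+v$. By (18), the increment in (2) is $\mu_af'(a)\,s\,[x-f(a)s]$, evaluated at $a=a(i-1)$. Linearizing this product as a whole gives

$$
a(i)=\bar a(i-1)+\mu_a\,st_0+(1+\mu_a\,st_1)\,\tilde a,
$$

$$
t_0=\bar f'(x-\bar fs),\qquad t_1=\bar f''(x-\bar fs)-(\bar f')^2s.
$$

The variable $\tilde a$ has zero mean and separates from $(s,x)$ by A.8, so the two random terms are uncorrelated. Their means and variances give the recursions in step (iv), with

$$
\mathbb E\,st_0=\bar f'C,\qquad G_1=\mathbb E\,st_1=\bar f''C-(\bar f')^2D,\qquad G_2=\mathbb E\,(st_1)^2,\qquad G_v=\operatorname{Var}(st_0).
$$

By A.7 and A.9, the pair $(s,x)$ is zero-mean Gaussian, and by (18) its covariance matrix has determinant $W$. For any $t=\alpha x+\beta s$, formula (17) yields

$$
\mathbb E\,(st)^2=3(\mathbb E\,st)^2+\det\operatorname{Cov}(s,t)=3(\mathbb E\,st)^2+\alpha^2W,
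$$

where $\operatorname{Cov}(s,t)$ is the $2\times2$ covariance matrix. Taking $t=t_1$, for which $\alpha=\bar f''$, and $t=t_0$, for which $\alpha=\bar f'$, gives (16). ∎

## V. Examples

The two examples below show that $\bar\eta=\Pi(\eta^o)$ can fail if either B or (8) is dropped. Both use $L=1$, $\mathbf w_{n,-1}=\mathbf 0$, $f(a)=a$, $\mathcal I=[0,1]$, $\mathbf Q\ne\mathbf 0$, and $0<\mu_2<\mu^o<\mu_1<2/T$. In particular, $\eta^o$ is interior to $\mathcal I$.

### A. Dependent regressors

Let $M=2$. Let $\mathbf u_i$ alternate between the two canonical basis vectors, with independent random signs and with the first vector chosen by a fair coin. Then $\mathbf R_u=\mathbf I/2$, so (8) holds. Draw the noise and the random walk independently, as in A.1 and A.2.

Consecutive regressors are orthogonal, so $s(i)=0$ for every $i$ by (3). Hence $\eta(i)$ stays at its deterministic initial value. Since also $\|\mathbf u_i\|^2=1$, assumptions A.1–A.6 hold *exactly*.

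A steady-state exists. Given the coin, each entry of $\tilde{\mathbf w}_i$ is a noise-driven scalar recursion that is multiplied by $1-\bar\mu\in(-1,1)$ at every second step. The second moments therefore converge along even and along odd $i$. Flipping the coin exchanges the two limits, so the unconditional moments converge.

Any choice $\eta(-1)\ne\eta^o$ now gives $\bar\eta\ne\Pi(\eta^o)$ and $\zeta=Z(\bar\mu)>Z(\mu^o)$. This contradicts the literal statement of [1, Thm. 1].

### B. Independent colored regressors

Let $\mathbf u_i=[\pm1,\ \pm3]^T$ with all signs fair and independent, and let $\mathbf Q=\sigma_q^2\mathbf I$. Both $\|\mathbf u_i\|^2$ and $\|\mathbf u_i\|_{\mathbf R_u}^2$ are constant, so A.5 and B hold exactly. Every fixed $\mu\in(0,2/T)$ is mean-square stable, because

$$
\mathbb E\|(\mathbf I-\mu\mathbf u_i\mathbf u_i^T)\mathbf z\|^2=\|\mathbf z\|^2-\mu(2-\mu T)\|\mathbf z\|_{\mathbf R_u}^2.
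$$

Here $\varphi(\mu^\star)=5\sigma_q^2/41$, whereas $\varphi(\mu^o)=\sigma_q^2/5$. Under A.4 and A.6, the supervisor therefore settles at a step size strictly below the optimum. The direction of this bias agrees with [12].

## VI. Conclusion

The steady-state analysis of LMS combinations with coefficients feedback reduces to the identity (10). With weight $\mathbf I$, it gives the EMSE and its minimizer under the assumptions of [1]. With weight $\mathbf R_u$, it gives the equilibrium of the supervisor for independent regressors. Away from saturation, this equilibrium is optimal exactly when (8) holds. The transient model follows in full from one covariance recursion and the Gaussian moments of the pair $(s,x)$.

## Appendix: Theorem 2 in the Notation of [1]

Let $\mathbf R_u=\mathbf U\boldsymbol\Lambda\mathbf U^T$ be an eigenvalue decomposition. Conjugating (15) by $\mathbf U$ replaces $\mathbf R_u$ with $\boldsymbol\Lambda$, which gives the coordinates used in [1]. At a feedback instant $\mathbf P$ does not depend on $(m,n)$, so

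$$
\mathbf K_{nn,i}-\mathbf K_{nm,i}=(\mu_m-\mu_n)(\mathbf K_{i-1}\mathbf R_u-\mu_n\mathbf A).
$$

This is the recursion for $\Delta\mathbf K_{n,i}$ in [1]. That paper does not distinguish $\mathbf K_{12,i}$ from its transpose, and writes $2\mathbf P$ for $\mathbf P+\mathbf P^T$. No EMSE is affected: in the eigenbasis, the diagonal of (15) depends only on the diagonal of $\mathbf P$, and step (ii) uses only diagonals.

For the supervisor, $C=(1-\bar f)\Delta\zeta_2-\bar f\Delta\zeta_1$ gives the printed forms of $\bar a(i)$ and $G_1$. Moreover,

$$
G_2=3(\bar f')^4D^2-6(\bar f')^2\bar f''DC+(\bar f'')^2(3C^2+W),
$$

$$
kC^2+W=(k-1)(\Delta\zeta_2)^2+D\left[k\bar f(\bar fD-2\Delta\zeta_2)+\zeta_2+\sigma_v^2\right].
$$

The cases $k=3$ and $k=2$ give the printed forms of $G_2$ and $G_v$.
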